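# On Unidirectional Codes and Upper Bounds for the Dimension of Simple Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple game tells us which coalitions of $n$ players are winning, and its dimension is the least number of weighted games that have it as their intersection. Olsen, Kurz and Molinero obtained games of high dimension by choosing maximal losing coalitions so that each has at least two players outside each of the others. Such collections are the codes that correct one error and detect all unidirectional errors. We ask whether every game of high dimension has a large code of this kind among its maximal losing coalitions, and we show that it does. If the largest such code has $s$ words, then the dimension is at most $s^{O(\log s)}$, regardless of the number of players and the number of maximal losing coalitions. The case $s=1$ is a theorem of Chiarelli and Milanič. We also show that no linear bound is possible: when $s$ is a power of two, the dimension can be at least $s^{1.32}$.

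## 1 Introduction

Suppose that we have a list of the largest teams of agents that fail at some task, and that every team not contained in a listed team succeeds. The list defines a *simple game*, and its entries are the *maximal losing coalitions*. We would like to replace the list by a few tests, each of which adds up weights of agents and compares the sum with a quota. A team should succeed exactly when it passes all the tests. The least number of tests is the *dimension* of the game.

One test for each entry is always enough [12]. Olsen, Kurz and Molinero [9] showed that nothing can be saved if
$$|x\setminus y|\ge 2\quad\text{and}\quad |y\setminus x|\ge 2 \tag{1}$$
for all distinct entries $x$ and $y$. In this paper, a collection satisfying (1) is called a *code*. In the other direction, Olsen [8] saved tests by splitting the list into parts that need one test each.

This raises a question: **are codes the only obstacle to splitting the list into few parts?** Let $s$ be the size of the largest code in the list. The list can be arbitrarily long even when $s$ is small, so it is not clear that $s$ limits the dimension at all.

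Our main contribution is a proof that it does. Every simple game has dimension at most $2^{12(s-1)}$ and at most $s^{K\log s}$, where $K$ is an absolute constant and logarithms are binary. The first bound is used in the proof of the second. The result can be read as a local test for low dimension: if no $s+1$ entries of the list need $s+1$ tests on their own, then the whole list needs at most $s^{K\log s}$ tests.

We complement this with games where $s=2^k$ and the dimension is at least $(5/2)^k$. We do not determine whether the worst case is polynomial in $s$.

## 2 Related Work

Zuev and Trishin [13] used constant weight codes to construct monotone boolean functions that require many linear inequalities. Olsen, Kurz and Molinero [9] allowed words of different weights, under a condition equivalent to (1). Both arguments exchange players between two losing coalitions, a method also used by Kurz and Napel [6].

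Olsen [8] proved that the dimension is at most the number of Hamming balls of radius $1$ needed to cover the collection $L^M$ of maximal losing coalitions. He also proved the bound $\frac12(|L^M|+|C|)$ for some $C\subseteq L^M$ with pairwise Hamming distances at least $4$, and he asked for better decompositions of $L^M$. Neither of his constructions gives a bound in terms of $s$ alone, since two coalitions can violate (1) at any large Hamming distance (see Example 2).

If all maximal losing coalitions have the same size $k\ge1$, then the $(k-1)$-subsets of the words of a largest code cover $L^M$ within radius $1$, so the dimension is at most $ks$. Aharoni and Zerbib [1] study the best factor for such covers as a generalization of Tuza's conjecture.

The closest earlier result is due to Chiarelli and Milanič [4]. In our terms, they showed that $s=1$ implies dimension $1$. Boros, Gurvich and Milanič [2] described the structure of these collections, which they call 1-Sperner hypergraphs. We know of no earlier bound for general simple games in terms of $s$ alone, even for $s=2$.

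Our theorems say that a certain class of graphs is $\chi$-bounded in the sense of Gyárfás [5], and we borrow two ideas from that area. Cutting an ordered graph into intervals of prescribed chromatic number is a technique of McGuinness [7]. Lowering the clique number by a constant fraction at a polynomial cost is the route to the quasi-polynomial bounds in [10, 11].

### 2.1 Outline of the Paper

Section 3 turns the question into a coloring problem, and Section 4 proves the first upper bound. Section 5 presents the construction behind the second upper bound, whose proof and formal statement are in Section 6. Section 7 gives the lower bound and Section 8 concludes.

## 3 Preliminaries

We first recall simple games and codes. We then prove a lemma on ordered families that both upper bounds rely on.

### 3.1 Simple Games

**Definition 1.** A *simple game* on a finite set $N$ of players divides the subsets of $N$, called coalitions, into winning and losing ones, so that $N$ wins, $\emptyset$ loses, and supersets of winning coalitions win. It is *weighted* if there are nonnegative weights and a quota such that a coalition wins exactly when its total weight reaches the quota. The *dimension* $\dim\Gamma$ is the least number of weighted games such that the winning coalitions of $\Gamma$ are those that win in all of them.

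The maximal losing coalitions form a *Sperner family* $L^M$: no member contains another. We write $\Gamma(N,F)$ for the game whose losing coalitions are the subsets of members of $F$. As in [8, Lemma 1],
$$\Gamma(N,F_1\cup\dots\cup F_p)=\Gamma(N,F_1)\cap\dots\cap\Gamma(N,F_p). \tag{2}$$

Two losing coalitions are *incompatible* if both become winning when they exchange a pair of players. An exchange preserves their combined weight. Thus incompatible coalitions cannot lose in the same weighted game of a representation.

**Example 1.** Let $L^M$ consist of the five pairs $\{i,i+1\}$ modulo $5$. The pairs $\{1,2\}$ and $\{3,4\}$ are incompatible, because $\{1,3\}$ and $\{2,4\}$ win. By rotation, any two disjoint pairs are incompatible. Among any three pairs two are disjoint, so the dimension is at least $3$. The largest code has only two words.

### 3.2 Unidirectional Codes

**Definition 2.** Two distinct coalitions are *far* if they satisfy (1), and *near* otherwise. A *code* is a collection of pairwise far coalitions. For a Sperner family $F$, let $\sigma(F)$ be the size of a largest code in $F$. Let $\chi(F)$ be the least number of colors needed to color $F$ so that far coalitions get different colors.

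Viewed as sets of bit vectors, these are the single error correcting and all unidirectional error detecting codes [3]. We use two known results.

**Lemma 1.** *Let $\Gamma(N,F)$ be a simple game with maximal losing coalitions $F$.*

*(a) If $F$ is a code, then the dimension is $|F|$ [9, Lemma 1].*

*(b) If the members of $F$ are pairwise near, then the game is weighted ([4]; see also [2, Theorem 5.2]).*

Part (b) is stated in [2, 4] as follows. For a pairwise near family, there are nonnegative integer weights and a threshold such that a set reaches the threshold exactly when it contains a member of the family. We obtain (b) by applying this to the complements of the members of $F$, which are also pairwise near.

By (2) and Lemma 1(b),
$$\dim\Gamma(N,L^M)\le\chi(L^M). \tag{3}$$
In particular, the dimension equals $|L^M|$ if and only if $L^M$ is a code.

**Example 2.** Let $L^M$ consist of $\{1,\dots,2i\}\cup\{2m+i\}$ for $1\le i\le m$. All Hamming distances are at least $4$, so both constructions of [8] use $m$ weighted games. The coalitions are pairwise near, so one weighted game is enough.

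Let $f(s)$ be the supremum of $\chi(F)$ over all Sperner families with $\sigma(F)\le s$, on any number of players. Clearly $f(1)=1$. By (3), it suffices to bound $f$. We often use that $\chi(A\cup B)\le\chi(A)+\chi(B)$.

### 3.3 Ordered Families

We order a Sperner family $F$ by nondecreasing size, breaking ties arbitrarily. For $x<y$, the set $x\setminus y$ is nonempty, and $x$ and $y$ are near exactly when $|x\setminus y|=1$.

The *mirror image* of $F$ is obtained by complementing all members and reversing the order. Since $\bar y\setminus\bar x=x\setminus y$, this preserves near and far pairs. All appeals to symmetry refer to this operation.

A player has the *pattern 1010* on four sets if it belongs to the first and third, but not to the second and fourth.

**Lemma 2.** *The following hold in an ordered Sperner family.*

*(a) Let $x<y<z$ with $x\setminus y=\{a\}$ and $y\setminus z=\{b\}$. Then $a\notin z$ or $b\in x$. If $x$ and $z$ are far, then $x\setminus z=\{a,b\}$.*

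*(b) No player has the pattern 1010 on pairwise near members $x_1<x_2<x_3<x_4$.*

*(c) There are no members $x_1<g_1<x_2<g_2<x_3$ such that the $x_i$ form a code and each $g_j$ is near each $x_i$.*

*Proof.* Part (a) follows from $\emptyset\ne x\setminus z\subseteq\{a,b\}$.

For (b), suppose that $a$ has the pattern, and let $x_2\setminus x_3=\{b\}$. Part (a) gives $b\in x_1$ when applied to $x_1,x_2,x_3$, and $b\notin x_4$ when applied to $x_2,x_3,x_4$. Then $x_1\setminus x_4$ contains the two players $a$ and $b$, a contradiction.

For (c), use (a) to write $x_1\setminus x_2=\{a,b\}$ and $x_2\setminus x_3=\{a',b'\}$, where $a\notin g_1$, $b\in g_1$, $a'\notin g_2$ and $b'\in g_2$. Applying (a) to $g_1,x_2,g_2$ gives $b\notin g_2$ or $a'\in g_1$. By symmetry, assume that $b\notin g_2$. Now (a) gives $x_1\setminus x_3=\{b,b'\}$ when applied to $x_1,g_2,x_3$, and $a\in x_1\setminus x_3$ when applied to $x_1,g_1,x_3$. Hence $a=b'$. But $a\notin x_2$ and $b'\in x_2$. ∎

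To *cut $F$ at level $h$* is to divide it into consecutive intervals $J_1,\dots,J_r$ with $\chi(J_i)=h$ for $i<r$ and $\chi(J_r)\le h$. This can be done greedily, since adding one member raises $\chi$ by at most one. The intervals other than $J_r$ are called *full*.

## 4 The First Upper Bound

Let $s\ge2$, suppose that $c=f(s-1)$ is finite, and let $F$ be an ordered Sperner family with $\sigma(F)\le s$. The members far from a given member contain no code of size $s$, so they can be colored with $c$ colors. The idea is that a set needing many more colors must contain a coalition near any few prescribed ones, and then Lemma 2 applies.

Cut $F$ at level $96c+1$, and set aside the first interval and the last two. Color each remaining interval with $96c+1$ colors. Group the remaining coalitions by their color and by the parity of the index of their interval.

**Lemma 3.** *Each group $G$ satisfies $\chi(G)\le18$.*

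*Proof.* Call the full intervals of the other parity *gaps*. An *edge* is a far pair $x<y$ in $G$. Its ends lie in different intervals, so there is a gap between them. There is also a gap on each side of every interval that meets $G$.

Call a set $S$ *thick* if $\chi(S)>6c$. A thick set contains a coalition near any six given members of $F$ outside it. Suppose that we have some members of $G$ and some thick subsets of distinct gaps, at most seven objects in total. Choosing one at a time, we can pick a coalition from each thick set so that the picked coalitions are near each other and near the given members. All picks below are made in this way.

By Lemma 2(a), each edge $(x,y)$ has $|x\setminus y|=2$, and a coalition between $x$ and $y$ that is near both contains exactly one of these two players. For each edge and each gap $J$, fix $S_J\subseteq J$ with $\chi(S_J)>24c$ whose members all agree on the two players. If $J$ lies between $x$ and $y$, then the members of $S_J$ contain exactly one of them.

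Call $(x,y)$ a *switch* if there are thick subsets of two different gaps between $x$ and $y$, and a player of $x\setminus y$ that belongs to no member of the earlier set and to every member of the later set.

If $(x,y)$ is not a switch, we can write $x\setminus y=\{a,b\}$ so that the members of $S_J$ contain $b$ and miss $a$ for every gap $J$ between $x$ and $y$. Let $J^-$ be the gap just before $x$ and $J^+$ the gap just after $y$. Call such an edge a *right edge* if the members of $S_{J^+}$ contain $a$, and a *left edge* if the members of $S_{J^-}$ miss $b$.

*Claim 1: every edge is a switch, a right edge or a left edge.* Suppose that $(x,y)$ is none of these. Pick $u\in S_{J^-}$, $v\in S_{J^+}$, and $g\in S_J$ for a gap $J$ between $x$ and $y$. Then $u\setminus y=\{b\}$ and $x\setminus v=\{a\}$, so $a\notin u$ and $b\in v$. Take $e\in u\setminus v$. It differs from $a$ and $b$, so $e\in y$ and $e\notin x$. Lemma 2(a) gives $e\notin g$ when applied to $u,x,g$, and $e\in g$ when applied to $g,y,v$. This is a contradiction.

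*Claim 2: there are no two switches $(w,x)$ and $(x,y)$.* Suppose that there are, witnessed by players $b$ and $a$ respectively. Pick coalitions with
$$w<g_1<g_2<x<g_3<g_4<y,$$
where $b\in g_2\setminus g_1$ and $a\in g_4\setminus g_3$. Lemma 2(a), applied to $g_2,x,g_3$, gives $b\notin g_3$ or $a\in g_2$. In the first case, $b$ has the pattern 1010 on $w,g_1,g_2,g_3$. In the second, $a$ has it on $g_2,g_3,g_4,y$. Both contradict Lemma 2(b).

*Claim 3: there are no right edges $(x,y)$ and $(x',y')$ such that $x,x',y,y'$ lie in intervals with indices $i<i'<j<j'$.* Suppose that there are. Let $a$ and the sets $S_J$ be those of $(x,y)$. For $J=J_{i+1},J_{i'+1},J_{j+1}$, shrink $S_J$ to a thick set whose members agree on the two players of $x'\setminus y'$. From these sets, pick $g_1,g_2,g_3$ near $x,x',y'$.

The player $a$ belongs to $g_3$ but not to $g_1$ or $g_2$. Take $e\in x\setminus g_3$. Since $e\ne a$, it belongs to $g_1$ and $g_2$. Lemma 2(b), applied to $g_1,x',g_2,g_3$, shows that $e\in x'$. Hence $x'\setminus g_3=\{e\}$, and $e\in x'\setminus y'$ by Lemma 2(a). The other player of $x'\setminus y'$ then belongs to $g_3$ but not to $g_2$. So $(x',y')$ is a switch, a contradiction.

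By Claim 2, two colors separate the ends of all switches: we record whether a coalition is the earlier end of a switch. By Claim 3, the right edges define noncrossing chords on the interval indices. This graph is outerplanar, so three colors separate the ends of all right edges. By symmetry, the same holds for left edges. By Claim 1, the product of the three colorings is a valid coloring of $G$. ∎

**Theorem 1.** *For every $s\ge1$, we have $f(s)\le2^{12(s-1)}$. Hence a simple game with $\sigma(L^M)\le s$ has dimension at most $2^{12(s-1)}$.*

*Proof.* There are at most $2(96c+1)$ groups, and at most three intervals were set aside. Lemma 3 gives $\chi(F)\le39(96c+1)\le2^{12}c$. The theorem follows by induction and (3). ∎

## 5 The Second Upper Bound

The previous argument pays a constant factor to lower $s$ by one. We now pay a polynomial factor to lower $s$ by a constant fraction. The new difficulty is that a single coalition may be far from an entire interval. We describe the construction step by step, and prove the lemmas it uses in the next section.

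### Input

The input is an ordered Sperner family $F$ with $\sigma(F)\le s$, where $s\ge120$. Put
$$t=\lfloor s/120\rfloor,\qquad c=f(s-t).$$
A set $S\subseteq F$ is *$j$-large* if $\chi(S)>s^jc$. For $x\in F\setminus S$, let $S[x]$ be the set of members of $S$ near $x$.

### Step 1

Cut $F$ at level $s^6c+1$, so that the full intervals are $6$-large. Set aside the first eight intervals and the last nine. The coalitions in the other intervals are *kept*.

A player is *present* in a full interval if the members that miss the player do not form a $4$-large set. It is *absent* if the members that contain it do not form a $4$-large set. It cannot be both, since $2s^4c<s^6c$. If it is neither, it is *mixed*.

### Step 2

Make the following definitions for each residue $\rho$ modulo $8$. The *markers* are the full intervals whose index is congruent to $\rho$, renumbered $1,2,\dots$. Let $P$ be the set of players that are mixed in no marker. Let $\gamma_k$ be the set of players of $P$ present in marker $k$. We think of $\gamma_k$ as a typical member of that marker.

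A kept coalition $x$ outside the markers lies between two consecutive markers. We denote their numbers by $x^-$ and $x^+=x^-+1$, and we write $\hat x=x\cap P$. The *test markers* of $x$ are:

- the markers $x^-$ and $x^+$;
- the first marker $k>x^+$ with $\gamma_{x^-}\cap\gamma_{x^+}\not\subseteq\gamma_k$, if there is one;
- the last marker $k<x^-$ with $\gamma_k\not\subseteq\gamma_{x^-}\cup\gamma_{x^+}$, if there is one.

These definitions respect the mirror symmetry, which replaces $\gamma_k$ by $P\setminus\gamma_k$.

### Step 3

A coalition $x$ *dominates* a full interval $J$ not containing it if $J[x]$ is not $5$-large. A kept coalition is *exceptional* if it dominates one of its test markers for some $\rho$. Otherwise it is *regular*. Lemma 5 shows that $c$ colors suffice for all the exceptional coalitions together.

### Step 4

Divide the regular coalitions into classes by recording:

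- the residue modulo $8$ of the index of the coalition's interval;
- its color in a fixed coloring of that interval with $s^6c+1$ colors;
- for each of the other seven residues $\rho$, an alternative of (R2) in Lemma 7 that it satisfies;
- for each of these residues, its two colors from Lemma 9 and its two colors from the mirror image of that lemma.

There are at most $8(s^6c+1)\bigl(2(6s+2)^4\bigr)^7=O(s^{34}c)$ classes.

### Output

Lemma 10 shows that the codes inside a class have size bounded by an absolute constant. We color each class using Theorem 1. We use separate colors for the different classes, for the exceptional coalitions and for the intervals set aside.

## 6 Technical Details for the Second Upper Bound

We start with a replacement for the way coalitions were picked in Section 4.

**Lemma 4.** *(a) Let $j\ge0$, let $S$ be $(j+1)$-large, and let $Q\subseteq F\setminus S$ be a code. Then $S[x]$ fails to be $j$-large for fewer than $t$ members $x$ of $Q$.*

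*(b) Let $p\ge0$ and $1\le q\le4$. Let $Q_1,\dots,Q_p,S_1,\dots,S_q$ be disjoint subsets of $F$, where each $Q_i$ is a code of size at least $qt$ and each $S_j$ is $(p+q)$-large. Then we can pick one member from each set so that every member picked from an $S_j$ is near all the other picked members.*

*Proof.* For (a), suppose that there are $t$ such members. The coalitions far from all of them contain no code larger than $s-t$, so they can be colored with $c$ colors. Hence $\chi(S)\le c+ts^jc\le s^{j+1}c$, a contradiction.

For (b), treat the sets in the order listed. After picking $x$, replace every untreated $S_j$ by $S_j[x]$. By (a), any code of size at least $qt$ in the current set offers a choice of $x$ for which each untreated $S_j$ loses at most one degree of largeness. When the turn of $S_j$ comes, it is still $0$-large. It therefore contains a code of size greater than $s-t\ge4t$, and we pick from that code. ∎

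**Lemma 5.** *The exceptional coalitions can be colored with $c$ colors.*

*Proof.* Let $Q$ be a code of exceptional coalitions. By Lemma 4(a), fewer than $t$ members of $Q$ dominate any given full interval. Coalitions in the same interval have the same test markers, at most $28$ over all residues. So $Q$ has fewer than $28t$ members in each interval.

Suppose that $|Q|\ge118t$. Scan the intervals from left to right until they contain at least $2t$ members of $Q$, and call these members $Q_1$. Skip one interval, collect $Q_2$ in the same way, and skip one more interval. This uses fewer than $2(30t+28t)=116t$ members, so the set $Q_3$ of remaining members has size at least $2t$.

The two skipped intervals are full. Applying Lemma 4(b) to them and to $Q_1,Q_2,Q_3$ gives the configuration excluded by Lemma 2(c). Hence $|Q|<118t\le s-t$, and the lemma follows from the definition of $c$. ∎

Next we show that the sets $\gamma_k$ behave like pairwise near coalitions.

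**Lemma 6.** *Each player is mixed in at most three full intervals. Moreover, the following hold for every residue $\rho$.*

- **(M1)** *If $i<j$, then $|\gamma_i\setminus\gamma_j|\le1$.*
- **(M2)** *If $i<j<k$, $a\in\gamma_i\setminus\gamma_j$ and $b\in\gamma_j\setminus\gamma_k$, then $a\notin\gamma_k$ or $b\in\gamma_i$.*
- **(M3)** *No player has the pattern 1010 on four of the sets $\gamma_k$ taken in increasing order of $k$.*

*Proof.* If a player is mixed in four full intervals, then these intervals have $4$-large subsets on which the player has the pattern 1010. Lemma 4(b) then contradicts Lemma 2(b).

Now fix one or two players of $P$. The members of marker $k$ that disagree with $\gamma_k$ on one of these players can be colored with $2s^4c$ colors, so the other members form a $4$-large set. A violation of (M1), (M2) or (M3) involves at most two players and four markers. By Lemma 4(b), the same violation would occur among pairwise near members of $F$. This is impossible by the definition of nearness, Lemma 2(a) and Lemma 2(b), respectively. ∎

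In Lemmas 7–9 we fix $\rho$ and consider only regular coalitions outside the markers.

**Lemma 7.** *Every such coalition $x$ has the following properties.*

- **(R1)** *The sets $\hat x\setminus\gamma_{x^+}$ and $\gamma_{x^-}\setminus x$ have at most one player each. When these players exist, we call them $a(x)$ and $b(x)$ respectively.*
- **(R2)** *We have $\gamma_{x^-}\cap\gamma_{x^+}\subseteq x$ or $\hat x\subseteq\gamma_{x^-}\cup\gamma_{x^+}$.*
- **(R3)** *Suppose that $k>x^+$, that $a(x)$ exists and belongs to none of $\gamma_{x^+},\dots,\gamma_k$, and that $e\in\gamma_{x^+}\setminus\gamma_k$. Then $e\notin\gamma_{x^-}$.*

*Proof.* Let $k$ be a test marker of $x$, and fix two players of $P$. Since $x$ does not dominate the marker and $2s^4c\le s^5c$, some member of the marker is near $x$ and agrees with $\gamma_k$ on both players. It follows that $|\hat x\setminus\gamma_k|\le1$ for test markers after $x$, and $|\gamma_k\setminus x|\le1$ for test markers before $x$. This proves (R1).

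If (R2) fails, take $b\in(\gamma_{x^-}\cap\gamma_{x^+})\setminus x$ and $a\in\hat x\setminus(\gamma_{x^-}\cup\gamma_{x^+})$. The markers $x^-$ and $x^+$ contain coalitions $u$ and $v$ that are near $x$, contain $b$ and miss $a$. Then $u,x,v$ contradict Lemma 2(a).

For (R3), suppose that $e\in\gamma_{x^-}$. By (M1), $a(x)\notin\gamma_{x^-}$. The second alternative of (R2) therefore fails, so $\gamma_{x^-}\cap\gamma_{x^+}\subseteq x$. Because of $e$, there is a first marker $k'>x^+$ with $\gamma_{x^-}\cap\gamma_{x^+}\not\subseteq\gamma_{k'}$, and $k'\le k$. The set $\gamma_{k'}$ misses both $a(x)$ and another player of $\hat x$. This is impossible for a test marker. ∎

By (R1) and (M1), we have $|\hat x\setminus\gamma_k|\le2$ for all $k\ge x^+$. We now describe when equality holds.

An *anchor* of $x$ is a pair $(l,o)$, where $l\ge x^+$ is a marker number and $o\in\hat x$. With respect to this anchor, $x$ is *active at $k$ through $e$* if $k>l$ and
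$$e\in(x\cap\gamma_l)\setminus(\gamma_{l-1}\cup\gamma_k),\qquad o\notin\gamma_l\cup\dots\cup\gamma_k .$$
In that case
$$\hat x\setminus\gamma_k=\{o,e\},\qquad\text{and}\qquad e\notin\gamma_j\ \text{ for all } j<l, \tag{4}$$
where the second statement follows from (M3).

**Lemma 8.** *We can assign to each $x$ a first and a second anchor, either of which may be undefined, with the following property. Whenever $k\ge x^+$ and $|\hat x\setminus\gamma_k|=2$, the coalition $x$ is active at $k$ with respect to one of them.*

*Proof.* For such a $k$, (R1) and (M1) give $k>x^+$ and $\hat x\setminus\gamma_k=\{a(x),m\}$, where $\{m\}=\gamma_{x^+}\setminus\gamma_k$.

Suppose that $a(x)$ belongs to none of $\gamma_{x^+},\dots,\gamma_k$. By (R3), $x$ is active at $k$ through $m$ with respect to $(x^+,a(x))$. This is the first anchor.

Otherwise, let $l$ be the first number after $x^+$ with $a(x)\in\gamma_l$, so that $l<k$. By (M1), $m\notin\gamma_l$. Hence $\{m\}=\gamma_{x^+}\setminus\gamma_l$, and the pair $(l,m)$ does not depend on $k$. This is the second anchor. By (M3), $m$ belongs to none of $\gamma_l,\dots,\gamma_k$, so $x$ is active at $k$ through $a(x)$. ∎

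**Lemma 9.** *Consider either the first anchors or the second anchors, and denote them by $(l(x),o(x))$. There is an assignment of $6s+2$ colors such that $x$ and $y$ get different colors whenever they are active at a common $k$, $l(x)\ne l(y)$ and $o(x)\ne o(y)$.*

*Proof.* Coalitions without the anchor in question get an arbitrary color. We need two observations.

(i) *Let $x$ and $y$ be active at $k$ through $e$ and $e'$, with $l(x)<l(y)$. Then $e\ne e'$, and $x$ is active at $l(y)$ through $e$.* Indeed, $e'\notin\gamma_{l(x)}$ by (4), so $e\ne e'$. Then (M1), applied to $l(y)$ and $k$, gives $e\notin\gamma_{l(y)}$.

(ii) *Let $x$ be active at $l(y)$ through $e$, let $o(x)=o(y)$, and let $y$ be active at $k$ through $e'$. Then $x$ is active at $k$ through $e$.* Again $e'\notin\gamma_{l(x)}$, so (M2), applied to $l(x),l(y),k$, gives $e\notin\gamma_k$. The player $o(x)$ is missing from $l(x)$ to $l(y)$ and from $l(y)$ to $k$.

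We process $l=1,2,\dots$ in turn, and in round $l$ we select some pairs $(z,e)$ with $l(z)=l$. Let $Z_k$ be the set of coalitions $z$ that are active at $k$ through $e$ for a selected pair $(z,e)$. The set $Z_l$ is determined before round $l$.

In round $l$, a coalition $x$ with $l(x)=l$ is *old* if $o(x)=o(z)$ for some $z\in Z_l$, and we call one such $z$ its *parent*. Otherwise $x$ is *new*. For each player $e$ that belongs to a new coalition of this round, we select one pair $(z,e)$. Among the new coalitions of the round that contain $e$, we choose $z$ so that $o(z)$ is missing from the longest initial segment of $\gamma_l,\gamma_{l+1},\dots$.

We claim that $|Z_k|\le3s$. Two members of $Z_k$ with the same value of $l$ are active through the same player by (M1), so they are equal. Now let $z,z'\in Z_k$ with $l(z)<l(z')$. By (i), they are active through different players, and
$$z\in Z_{l(z')}. \tag{5}$$
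Since $z'$ is new, also $o(z)\ne o(z')$. Thus each of the two-element sets $\hat z\setminus\gamma_k$, for $z\in Z_k$, meets at most two of the others. At least a third of these sets are therefore pairwise disjoint. The corresponding coalitions form a code, which proves the claim.

Greedily choose $\psi(l)\in\{1,\dots,3s+1\}$ different from $\psi(l(z))$ for all $z\in Z_l$. By (5), distinct members $z$ of any $Z_k$ have distinct values $\psi(l(z))$. Give a new coalition $x$ the color $(\text{new},\psi(l(x)))$. Give an old coalition with parent $z$ the color $(\text{old},\psi(l(z)))$.

Let $x$ and $y$ be as in the statement. If both are new, the selection rule provides members of $Z_k$ with the values $l(x)$ and $l(y)$, so the colors differ. If both are old, their parents lie in $Z_k$ by (ii). The parents are distinct because $o(x)\ne o(y)$, so the colors differ again. If one is new and one is old, the colors differ by definition. ∎

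**Lemma 10.** *There is an absolute constant $s_0$ such that every class $G$ from Step 4 satisfies $\sigma(G)\le s_0$.*

*Proof.* Let $Q\subseteq G$ be a code. Its members lie in distinct intervals whose indices have a common residue modulo $8$. For each pair $x<y$ in $Q$, fix a set $D\subseteq x\setminus y$ of two players. By Lemma 6, these players are mixed in at most six full intervals in total. So we can choose $\rho$, different from the common residue, such that $D\subseteq P$. There is a marker between $x$ and $y$, so $x^+\le y^-$.

Consider the conditions
$$\text{1. } D\cap\gamma_{y^-}=\emptyset,\qquad \text{2. } D\cap\gamma_{y^+}=\emptyset,\qquad \text{3. } D\subseteq\gamma_{x^+},\qquad \text{4. } D\subseteq\gamma_{x^-}.$$
If at least one holds, choose one as the *type* of the pair. For type 1 or 2, Lemma 8 shows that $x$ is active at $y^-$ or $y^+$ respectively, and we also record which anchor is used. For types 3 and 4, we do the same in the mirror image.

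If none of the conditions holds, then $a(x)$ and $b(y)$ exist and belong to $D$. The pair has type 5 if $a(x)=b(y)$, and type 6 if $D=\{a(x),b(y)\}$.

Together with $\rho$, this gives at most $70$ possible labels for a pair. By Ramsey's theorem, it suffices to exclude four members $x_1<x_2<x_3<x_4$ of $Q$ whose six pairs have the same label.

*Types 1 and 2.* Let $k_j=x_j^-$ for type 1 and $k_j=x_j^+$ for type 2, and use the recorded anchors. Since $x_1$ is active at $k_2$,
$$l(x_1)<k_2\le x_2^+\le l(x_2).$$
By (4), $o(x_1)$ belongs to the set $D$ of the pair $(x_1,x_2)$. Hence $o(x_1)\notin x_2$, and $o(x_1)\ne o(x_2)$. Both $x_1$ and $x_2$ are active at $k_3$, so Lemma 9 gives them different colors. This is impossible within a class.

*Types 3 and 4.* These follow by symmetry.

*Type 5.* Here $b(x_2)=a(x_1)=b(x_3)=a(x_2)$. But $a(x_2)\in x_2$ and $b(x_2)\notin x_2$.

*Type 6.* The four coalitions satisfy a common alternative of (R2), and by symmetry we may assume that it is the first. Let $j\in\{2,3,4\}$. The player $a(x_1)$ is outside $x_j$ and differs from $b(x_j)$, so $a(x_1)\notin\gamma_{x_j^-}$ by (R1). The first alternative of (R2) gives $b(x_j)\notin\gamma_{x_j^+}$. Since condition 2 fails for $(x_1,x_j)$, we get $a(x_1)\in\gamma_{x_j^+}$. So $a(x_1)$ has the pattern 1010 at the markers $x_2^+,x_3^-,x_3^+,x_4^-$, contradicting (M3). ∎

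We can now state the main result.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $s\ge1$, and let $\Gamma$ be a simple game with no code of size $s+1$ among its maximal losing coalitions. Then $L^M$ can be partitioned into at most $s^{K\log s}$ collections of pairwise near coalitions. Each of them defines a weighted game, and*
$$\dim\Gamma\le s^{K\log s}.$$

*Proof.* For $s\ge120$, apply the construction of Section 5. The intervals set aside need at most $17(s^6c+1)$ colors, and the exceptional coalitions need at most $c$ colors. Each of the $O(s^{34}c)$ classes needs at most $2^{12s_0}$ colors, by Lemma 10 and Theorem 1. Therefore
$$f(s)\le A\,s^{34}\,f\bigl(s-\lfloor s/120\rfloor\bigr)$$
for an absolute constant $A$.

Each application multiplies the argument of $f$ by at most $239/240$. After $O(\log s)$ applications the argument is below $120$, where Theorem 1 bounds $f$ by a constant. Hence $\log f(s)=O(\log^2s)$ for $s\ge2$, while $f(1)=1$. Lemma 1(b) and (2) complete the proof. ∎

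By Lemma 1(a), a code of size $s+1$ defines a game of dimension $s+1$. This gives the local test from the introduction.

**Corollary 1.** *Let $s\ge1$. If every collection of $s+1$ maximal losing coalitions of $\Gamma$ defines a game of dimension at most $s$, then $\dim\Gamma\le s^{K\log s}$.*

A single game can contain a large code and still have low dimension, as majority voting shows. The converse does hold when we allow maximal losing coalitions to be deleted. Lemma 1(a) and Theorem 2 give the following.

**Corollary 2.** *If $s=\sigma(L^M)$, then*
$$s\le\max_{\emptyset\ne F\subseteq L^M}\dim\Gamma(N,F)\le s^{K\log s}.$$
*In particular, a class of simple games that is closed under passing to nonempty subcollections of $L^M$ has bounded dimension if and only if its codes have bounded size.*

## 7 A Lower Bound

We now amplify Example 1. The far pairs in our construction form a lexicographic power of the $5$-cycle, a standard way of separating chromatic number from clique number. The nesting of the player sets is modeled on the gluing operation of [2].

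**Theorem 3.** *For every $k\ge1$, there is a simple game with $s=\sigma(L^M)=2^k$ and dimension at least $(5/2)^k>s^{1.32}$.*

*Proof.* Let $F_1=\{p_1,\dots,p_5\}$ be the family from Example 1. Given $F_k$, take five disjoint copies $N^1,\dots,N^5$ of its player set, and five new players carrying the pairs $p_i$. For a coalition $x$ on the old player set, let $x^i$ be its copy in $N^i$, and put
$$[i,x]=p_i\cup N^1\cup\dots\cup N^{i-1}\cup x^i .$$
Let $F_{k+1}$ consist of all $[i,x]$ with $1\le i\le5$ and $x\in F_k$.

For $i<j$, we have
$$[i,x]\setminus[j,y]=p_i\setminus p_j,\qquad [j,y]\setminus[i,x]\supseteq p_j\setminus p_i .$$
So $F_{k+1}$ is a Sperner family. Two members $[i,x]$ and $[j,y]$ are far exactly when $p_i\cap p_j=\emptyset$, or when $i=j$ and $x,y$ are far. No three of the $p_i$ are pairwise disjoint or pairwise intersecting. By induction, $|F_k|=5^k$, $\sigma(F_k)=2^k$, and every pairwise near subfamily of $F_k$ has at most $2^k$ members.

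We claim that far members of $F_k$ are incompatible in the game defined by $F_k$. Example 1 shows this for $k=1$. In $F_{k+1}$, if $p_i\cap p_j=\emptyset$, then the exchange from Example 1 leaves each coalition with a pair of new players that lies in no member of $F_{k+1}$. So both coalitions win. If $i=j$, we use the exchange for $x$ and $y$ inside $N^i$. This works because $[i,z]$ loses exactly when $z$ loses in the game defined by $F_k$.

Thus at most $2^k$ members of $F_k$ lose in any one weighted game of a representation. Each of the $5^k$ members must lose in at least one of these games, and the bound follows. ∎

## 8 Conclusion

Codes were introduced into this subject as a way of constructing games of high dimension. We have shown that they cannot be avoided. By Theorem 2, every simple game of dimension $d$ has a code with $2^{\Omega(\sqrt{\log d})}$ words among its maximal losing coalitions.

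Let $d(s)$ be the largest dimension of a simple game with $\sigma(L^M)\le s$. Our results show that $d(s)$ is finite and that
$$\Omega\bigl(s^{\log(5/2)}\bigr)\le d(s)\le s^{O(\log s)} .$$
The constant $K$ from our proof involves a Ramsey number, and we have not tried to make it small.

It remains open whether $d(s)$ is bounded by a polynomial. Our construction loses a polynomial factor in each of $O(\log s)$ rounds, in Lemmas 4 and 9. A construction losing only a constant factor per round would settle the question.
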